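\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\name}{MU$^\ell$STREG}
\newcommand{\namedue}{MU$^2$STREG}

\begin{document}

\title{A short proof of almost sure convergence\\
for a multilevel stochastic regularized first-order method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marini, Porcelli and Riccietti showed that the gradient of the objective tends
to zero almost surely along the iterates of their multilevel stochastic
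regularized method. We give a short, self-contained proof of this theorem, made
of one deterministic lemma and two one-step inequalities for expectations. The
main observation is that a product of powers of the gradient norm and of the
regularization parameter contracts in mean, up to a summable error. This
replaces the random walk, the liminf theorem and the crossing argument of the
usual analysis. The proof needs fewer hypotheses than the original one and gives
more: the expected squared gradient norms are summable. We also show that the
explicit probability thresholds given in a corollary of the original paper are
not sufficient, and we provide valid ones.
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{pb}
\min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is smooth, bounded below and possibly nonconvex, and only random
estimates of its values and gradients are available. The estimates are accurate
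with a fixed probability, and can be arbitrarily wrong otherwise.

For this setting Marini, Porcelli and Riccietti \cite{mpr} introduced \name{},
an adaptive regularization method that mixes stochastic gradient steps with
cheaper steps obtained from coarse approximations of $f$. Their main result
\cite[Theorems 1--3]{mpr} says that the probabilities of accuracy can be chosen
so that the iterates $x_k$ and the regularization parameters $\lambda_k$
satisfy, almost surely,
\begin{equation}\label{goal}
\sum_{k=0}^\infty\frac1{\lambda_k^2}<\infty,\qquad
\sum_{k:\,\|\nabla f(x_k)\|>\epsilon}\frac1{\lambda_k}<\infty
\quad(\epsilon>0),\qquad
\lim_{k\to\infty}\|\nabla f(x_k)\|=0 .
\end{equation}

After nine lemmas, their proof defers to the analysis of the stochastic
trust-region method STORM \cite{storm}, which has four stages. A case analysis
of a potential function gives the first sum. A comparison with a random walk,
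through a submartingale theorem, gives $\liminf_k\|\nabla f(x_k)\|=0$. A further
argument gives the second sum. Finally, a study of the crossings of
$[\epsilon,2\epsilon]$ by the gradient norm turns the liminf into a limit.

Here we shorten the first stage and replace the other three by one inequality.
For suitable constants $r>0$, $q<1$ and $C$, the quantity
$V_k=\lambda_k^r\|\nabla f(x_k)\|^{2+r}$ satisfies
\begin{equation}\label{key}
\E[V_{k+1}]\le q\,\E[V_k]+C\,\E[\lambda_k^{-2}].
\end{equation}
Indeed, if the gradient is large compared with the step size $1/\lambda_k$, a
step barely changes it while $\lambda_k$ tends to decrease. If it is not, then
$V_{k+1}=O(\lambda_k^{-2})$. Summing \eqref{key} gives
$\sum_k\E\|\nabla f(x_k)\|^2<\infty$, and the limit in \eqref{goal} follows
because the terms of a convergent series tend to zero.

\paragraph{Contributions}
\begin{itemize}
\item All three statements in \eqref{goal} are proved under a subset of the
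hypotheses of \cite{mpr}. The only tools are Taylor's inequality and the basic
properties of expectations. No stopping time or martingale theorem is used.
\item The conclusion is strengthened to $\sum_k\E\|\nabla f(x_k)\|^2<\infty$.
\item The admissible probabilities are explicit. They differ from those of
\cite[Corollary 1]{mpr}, which we show by an example to be insufficient when
coarse steps are allowed.
\end{itemize}

\paragraph{Related work}
\textit{Multilevel methods.} Coarse models that agree with the fine model to
first order go back to Nash \cite{nash}. They were combined with trust regions
in \cite{gst} and with adaptive regularization in \cite{cgrv}. The scaling of
the regularization by the gradient norm comes from \cite{bergou}. Our
Lemma~\ref{lem} condenses, and proves again, estimates from
\cite[Lemmas 2--5, 8, 9]{mpr}.

\textit{Methods with random models.} The random walk and crossing arguments were
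developed in \cite{bsv} and extended to noisy function values in \cite{storm}.
They are still in use: see the submartingale argument in \cite{prox}, and the
passage from liminf to limit in \cite[Section 5.4]{dsc}. The expected first time
at which the gradient is small is bounded by renewal theory in \cite{bcms} and
by a short counting argument in \cite[Theorem 2.1]{dsc}, but such a bound does
not by itself give a limit. The pathwise analysis of \cite{scd} reduces to the
deterministic theory, at the price of summable failure probabilities, which are
not available here.

\textit{Potential functions.} The potential in Theorem~\ref{thm1} is the one of
\cite{storm}. We weight it as Rinaldi, Vicente and Zeffiro
\cite[Theorem 3.1]{rvz} do, so that successful and unsuccessful iterations can
be treated together. Paquette and Scheinberg \cite{ps} use a potential
containing the squared gradient norm multiplied by the step size, whereas $V_k$
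divides by a power of the step size. The closest relative of \eqref{key} known
to us is \cite[Lemma 2.2]{dsc}, a contraction for inverse powers of the
trust-region radius. It holds for a fixed tolerance and up to a stopping time,
and serves to bound the sample complexity. Using the current gradient norm in
place of the tolerance removes the stopping time, and raising its exponent by
two makes the error term summable. We have not seen this used before.

\paragraph{Organization of the paper}
Section~\ref{sec:method} recalls the method and section~\ref{sec:conv} contains
the whole proof. Section~\ref{sec:prob}, on which the proof does not depend,
discusses the probability thresholds. Section~\ref{sec:concl} concludes.

\section{The multilevel stochastic method}\label{sec:method}

The theorems of \cite{mpr} are stated for the two-level method \namedue{}, which
we now describe. Further levels only affect how the coarse subproblem is solved.
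At iteration $k$, let $f_k$ and $g_k$ be estimates of $f(x_k)$ and
$\nabla f(x_k)$. Norms are Euclidean, and we write
\[
\delta_k=\frac1{\lambda_k},\qquad
\mu_k=\lambda_k\|g_k\|,\qquad
t_k=\lambda_k\|\nabla f(x_k)\| .
\]

\paragraph{The step computation}
The \emph{fine step} is $s_k=-g_k/\mu_k$, with predicted decrease
$D_k=-g_k^Ts_k$. A \emph{coarse step} uses a restriction matrix
$R_k\in\R^{n_c\times n}$ and a coarse approximation $\phi_k:\R^{n_c}\to\R$, both
possibly random, through the models
\[
\varphi_k(s)=\phi_k(R_kx_k+s)+\big(R_kg_k-\nabla\phi_k(R_kx_k)\big)^Ts,
\qquad
m_k^R(s)=\varphi_k(s)+\frac{\mu_k}2\|s\|^2 .
\]
It is $s_k=R_k^Ts^*$, where $s^*$ approximately minimizes $m_k^R$, and its
predicted decrease is $D_k=\varphi_k(0)-\varphi_k(s^*)$.

\begin{assumption}\label{a:step}
There are constants $\kappa_H\in(0,1)$, $\kappa_R>0$ and $\theta>0$ such that
every coarse step satisfies
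\begin{equation}\label{coarse}
\|R_k\|\le\kappa_R,\quad
\|R_kg_k\|\ge\kappa_H\|g_k\|,\quad
m_k^R(s^*)\le m_k^R(0),\quad
\|\nabla m_k^R(s^*)\|\le\theta\|s^*\| .
\end{equation}
\end{assumption}
Enlarging $\kappa_R$ if necessary, we take $\kappa_R\ge1$.

\paragraph{The step acceptance}
Algorithm~\ref{alg} gives the acceptance test and the updates. An iteration with
$\mu_k<\eta_2$, in particular one with $g_k=0$, is unsuccessful whatever the
step. Since the results are asymptotic, the algorithm is never stopped.

\begin{algorithm}[ht]
\caption{\namedue{} \cite{mpr}}\label{alg}
\begin{algorithmic}[1]
\State Fix $x_0\in\R^n$, $\lambda_0>0$, $\eta_1\in(0,1)$, $\eta_2>0$ and
$\gamma\in(0,1)$.
\For{$k=0,1,2,\dots$}
\State Obtain $g_k$, and compute a fine or a coarse step $s_k$ and its predicted
decrease $D_k$.
\State Obtain estimates $f_k$ of $f(x_k)$ and $f_k^s$ of $f(x_k+s_k)$.
\If{$\mu_k\ge\eta_2$ and $\rho_k:=(f_k-f_k^s)/D_k\ge\eta_1$}
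\State $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\gamma\lambda_k$
\Comment{successful}
\Else
\State $x_{k+1}=x_k$ and $\lambda_{k+1}=\lambda_k/\gamma$
\Comment{unsuccessful}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Convergence theory}\label{sec:conv}

We begin with the hypotheses on the functions and on the estimates.

\begin{assumption}\label{a:smooth}
The function $f$ has an $L_f$-Lipschitz gradient and $f_*:=\inf f>-\infty$.
Every $\phi_k$ has an $L_\phi$-Lipschitz gradient.
\end{assumption}

We use one symbol for a random variable and for its realizations. Let $\F_{k-1}$
be the $\sigma$-algebra of the history before iteration $k$, which determines
$x_k$ and $\lambda_k$. Let $\F_{k-1/2}\supseteq\F_{k-1}$ also contain the model
of iteration $k$. We write $\E_k$ and $\Prob_k$ for expectation and probability
conditional on $\F_{k-1}$.

\begin{assumption}\label{a:prob}
There are constants $\kappa_g,\epsilon_f>0$ and $\alpha,\beta\in(0,1)$, and
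events $I_k\in\F_{k-1/2}$ and $J_k$, such that $\Prob_k(I_k)\ge\alpha$,
$\Prob(J_k\mid\F_{k-1/2})\ge\beta$, and
\begin{align*}
&\|g_k-\nabla f(x_k)\|\le\kappa_g\delta_k &&\text{on } I_k,\\
&|f_k-f(x_k)|\le\epsilon_f\delta_k^2
\ \text{ and }\
|f_k^s-f(x_k+s_k)|\le\epsilon_f\delta_k^2 &&\text{on } J_k .
\end{align*}
\end{assumption}
By the tower property,
\begin{equation}\label{tower}
\Prob_k(I_k\cap J_k)\ge\alpha\beta,\qquad \Prob_k(J_k^c)\le1-\beta .
\end{equation}

\begin{assumption}\label{a:par}
The parameters satisfy $\eta_2\ge L_\phi+\theta$ and
$\epsilon_f\le\eta_1\eta_2\kappa_H^2/32$.
\end{assumption}

\begin{remark}\label{rem:hyp}
These assumptions are contained in those of \cite[Theorems 1--3]{mpr}. There,
$I_k$ is the event that the fine model is \emph{fully linear}, meaning that for
$y$ in a neighbourhood of $x_k$
\begin{equation}\label{fl}
\|\nabla f(y)-g_k\|\le\kappa_g\delta_k,\qquad
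|f(y)-f_k-g_k^T(y-x_k)|\le\kappa_f\delta_k^2 .
\end{equation}
We need only the first inequality, and only at $y=x_k$. We do not need the
further requirements of \cite{mpr} that $\eta_2\ge24\kappa_f$, that
$\epsilon_f\le\kappa_f$, and that $\phi_k$ be bounded below.
\end{remark}

\subsection{Convergence analysis}

Taylor's inequality states that
$|h(x+s)-h(x)-\nabla h(x)^Ts|\le\frac L2\|s\|^2$ when $\nabla h$ is
$L$-Lipschitz. With it we obtain all that we need to know about one iteration.
Set
\begin{align*}
\kappa_s&=\frac{2\kappa_R^2\,\eta_2}{\eta_2-L_\phi},
& K&=2\epsilon_f+\kappa_g\kappa_s+\frac{L_f+L_\phi}{2}\kappa_s^2,\\
c&=\frac{\eta_1\kappa_H^2}{16},
& \zeta&=\kappa_g+\max\Big\{\eta_2,\frac{8K}{(1-\eta_1)\kappa_H^2}\Big\}.
\end{align*}

\begin{lemma}\label{lem}
Under Assumptions \ref{a:step}--\ref{a:par}, the following hold at every
iteration.
\begin{enumerate}
\item[(a)] $\|x_{k+1}-x_k\|\le\kappa_s\delta_k$.
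\item[(b)] On $J_k$, a successful iteration gives
$f(x_{k+1})-f(x_k)\le-c\mu_k\delta_k^2$.
\item[(c)] On $I_k\cap J_k$, if $t_k\ge\zeta$ then
$\mu_k\ge\eta_2+t_k-\zeta$ and the iteration is successful.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (c) we have $\mu_k\ge t_k-\kappa_g\ge\eta_2+t_k-\zeta\ge\eta_2$, while
(a) and (b) are trivial if $\mu_k<\eta_2$. So assume $\mu_k\ge\eta_2$. The fine
step is the coarse step with $R_k$ the identity, $\phi_k=0$ and
$s^*=-g_k/\mu_k$. These data satisfy \eqref{coarse}, so it is enough to treat
coarse steps.

The gradient of $m_k^R$ is $(L_\phi+\mu_k)$-Lipschitz and equals $R_kg_k$ at
$0$. Hence, by \eqref{coarse},
\[
\kappa_H\mu_k\delta_k\le\|R_kg_k\|\le(L_\phi+\mu_k+\theta)\|s^*\|
\le2\mu_k\|s^*\| .
\]
Together with $m_k^R(s^*)\le m_k^R(0)$ and Taylor's inequality for $\varphi_k$,
this gives
\begin{equation}\label{pred}
D_k\ge\frac{\mu_k}2\|s^*\|^2\ge\frac{\kappa_H^2}8\mu_k\delta_k^2,
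\qquad
-g_k^Ts_k\ge D_k-\frac{L_\phi}2\|s^*\|^2 .
\end{equation}

(a) By \eqref{pred},
$\frac12(\mu_k-L_\phi)\|s^*\|^2\le-g_k^Ts_k\le\kappa_R\mu_k\delta_k\|s^*\|$.
As $\mu_k\ge\eta_2>L_\phi$, we get $\kappa_R\|s^*\|\le\kappa_s\delta_k$. So both
$\|s^*\|$ and $\|s_k\|$ are at most $\kappa_s\delta_k$.

(b) By \eqref{pred} and $2\epsilon_f\le c\eta_2\le c\mu_k$, we have
$f(x_k)-f(x_{k+1})\ge\eta_1D_k-2\epsilon_f\delta_k^2\ge c\mu_k\delta_k^2$.

(c) The accuracy of $f_k$, $f_k^s$ and $g_k$, Taylor's inequality for $f$, and
\eqref{pred} give
\[
f_k-f_k^s\ge
-g_k^Ts_k-\Big(2\epsilon_f+\kappa_g\kappa_s+\frac{L_f}2\kappa_s^2\Big)\delta_k^2
\ge D_k-K\delta_k^2 .
\]
Since $\mu_k\ge\zeta-\kappa_g$, \eqref{pred} also gives
$K\delta_k^2\le(1-\eta_1)D_k$. Thus $\rho_k\ge\eta_1$.
\end{proof}

For fixed $k$, the variable $\lambda_k$ takes finitely many values and, by (a),
$x_k$ is bounded. Each expectation below is therefore finite.

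Our condition on the probabilities is
\begin{equation}\label{ab}
\alpha\beta>\frac12,\qquad(1-\beta)B<\sigma,
\qquad\text{where }\
B=c\eta_2+\kappa_s\zeta+\frac{L_f}2\kappa_s^2,\quad
\sigma=\frac{c\eta_2\gamma^2}{1+\gamma^2}.
\end{equation}
Neither $B$ nor $\sigma$ involves $\alpha$ or $\beta$. So for any $\alpha>1/2$,
condition \eqref{ab} holds for all $\beta<1$ close enough to $1$. We first bound
the step sizes.

\begin{theorem}\label{thm1}
Under Assumptions \ref{a:step}--\ref{a:par} and \eqref{ab}, we have
$\sum_{k}\E[\delta_k^2]<\infty$.
\end{theorem}

\begin{proof}
Let $h_k=f(x_k)-f_*+\frac{\sigma}{1-\gamma^2}\delta_k^2\ge0$. Its last term
changes by $-\sigma\delta_k^2$ at an unsuccessful iteration, and by
$\sigma\gamma^{-2}\delta_k^2=(c\eta_2-\sigma)\delta_k^2$ at a successful one.
Thus
\[
h_{k+1}-h_k=(Z_k-\sigma)\delta_k^2,\qquad
Z_k:=\Big(c\eta_2+\frac{f(x_{k+1})-f(x_k)}{\delta_k^2}\Big)
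\one_{\{k\text{ successful}\}} .
\]
Put $u_k=\max\{t_k-\zeta,0\}$. By Lemma~\ref{lem}(b), $Z_k\le0$ on $J_k$. By (b)
and (c), $Z_k\le-cu_k$ on $I_k\cap J_k$. By (a) and Taylor's inequality,
$Z_k\le c\eta_2+\kappa_st_k+\frac{L_f}2\kappa_s^2\le B+\kappa_su_k$ always.
Therefore
\begin{equation}\label{Z}
Z_k\le(B+\kappa_su_k)\one_{J_k^c}-cu_k\one_{I_k\cap J_k}.
\end{equation}
Since $B\ge\kappa_s\eta_2$ and $\sigma<c\eta_2/2$, condition \eqref{ab} implies
$(1-\beta)\kappa_s<c/2<\alpha\beta c$. As $u_k$ is $\F_{k-1}$-measurable,
\eqref{tower} and \eqref{Z} give $\E_k[Z_k]\le(1-\beta)B$. Hence
\[
\big(\sigma-(1-\beta)B\big)\,\E[\delta_k^2]\le\E[h_k]-\E[h_{k+1}],
\]
and the right-hand sides sum to at most $h_0$.
\end{proof}

The main theorem now follows from the contraction \eqref{key}.

\begin{theorem}\label{thm2}
Under Assumptions \ref{a:step}--\ref{a:par} and \eqref{ab}, we have
\[
\sum_{k=0}^\infty\E\|\nabla f(x_k)\|^2<\infty ,
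\]
and the three statements in \eqref{goal} hold almost surely. In particular,
$\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ almost surely.
\end{theorem}

\begin{proof}
Let $p=\alpha\beta>1/2$. The function $r\mapsto p\gamma^r+(1-p)\gamma^{-r}$ has
value $1$ and derivative $(2p-1)\log\gamma<0$ at $r=0$. We can therefore fix a
small $r>0$, and then a large $\tau\ge\zeta$, such that
\[
q:=\big(p\gamma^r+(1-p)\gamma^{-r}\big)
\Big(1+\frac{L_f\kappa_s}{\tau}\Big)^{2+r}<1 .
\]
Let $V_k=\lambda_k^r\|\nabla f(x_k)\|^{2+r}=t_k^{2+r}\delta_k^2$. By
Lemma~\ref{lem}(a), $\|\nabla f(x_{k+1})\|\le(t_k+L_f\kappa_s)\delta_k$, so
\[
V_{k+1}\le(\lambda_{k+1}/\lambda_k)^r\,(t_k+L_f\kappa_s)^{2+r}\,\delta_k^2 .
\]
If $t_k<\tau$, this is at most $C\delta_k^2$ with
$C=\gamma^{-r}(\tau+L_f\kappa_s)^{2+r}$. If $t_k\ge\tau$, then by
Lemma~\ref{lem}(c) and \eqref{tower} the ratio $\lambda_{k+1}/\lambda_k$ equals
$\gamma$ with conditional probability at least $p$, and it equals $\gamma^{-1}$
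otherwise. In this case $\E_k[V_{k+1}]\le qV_k$. In both cases
$\E_k[V_{k+1}]\le qV_k+C\delta_k^2$, which proves \eqref{key}. Summing
\eqref{key} over $k<N$ gives, for every $N$,
\[
(1-q)\sum_{k=0}^N\E[V_k]\le V_0+C\sum_{k=0}^\infty\E[\delta_k^2],
\]
and the right-hand side is finite by Theorem~\ref{thm1}. The first claim
follows, since $\|\nabla f(x_k)\|^2=t_k^2\delta_k^2\le\delta_k^2+V_k$.

The series $\sum_k\delta_k^2$ and $\sum_k\|\nabla f(x_k)\|^2$ have finite
expectation, so they converge almost surely. This gives the first and the third
statements in \eqref{goal}. The sum in the second one then has finitely many
terms.
\end{proof}

By Remark~\ref{rem:hyp}, this proves Theorems 1, 2 and 3 of \cite{mpr}.

\section{The choice of the probabilities}\label{sec:prob}

Corollary 1 of \cite{mpr} proposes explicit conditions of the form
\begin{equation}\label{theirs}
\frac{\alpha\beta-\frac12}{(1-\alpha)(1-\beta)}\ge A_1,\qquad
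(1-\alpha)(1-\beta)\le A_2,
\end{equation}
where $A_1,A_2>0$ depend only on the other constants. For any $\beta>1/2$ they
hold once $\alpha$ is close to $1$, whereas \eqref{ab} requires $\beta$ itself
to be close to $1$. The next example shows that \eqref{theirs} is not
sufficient. The reason is that a coarse step may go uphill even when the fine
model is fully linear.

\begin{example}
On $\R^2$ let $f(x)=x^{(1)}+\frac12\min\{x^{(1)},0\}^2$ and $x_0=(2,0)^T$. Take
$\phi_k=0$, $R_k=\frac1{100}(-1,\,96)$,
\[
L_f=L_\phi=\theta=\kappa_R=1,\quad \kappa_f=\kappa_g=2,\quad
\kappa_H=\tfrac1{200},\quad \eta_1=\tfrac12,\quad
\eta_2=\lambda_0=48,\quad \gamma=10^{-5},
\]
and $\epsilon_f=\eta_1\eta_2\kappa_H^2/32$. Let $f_k=f(x_k)$ for all $k$.

Call iteration $k$ \emph{special} if $\lambda_k=48$ and $x_k^{(1)}\ge1$. At all
other iterations use the fine step with exact $g_k$ and $f_k^s$. At a special
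iteration let $g_k=(1,\frac1{48})^T$, so that $\mu_k=\sqrt{2305}\in(48,49)$ and
$R_kg_k=\frac1{100}\ge\kappa_H\|g_k\|$, and take the coarse step that minimizes
$m_k^R$ exactly. This gives $s_k=d\,(1,-96)^T$ and $D_k=d$, where
$d=10^{-4}/\sqrt{2305}>2\cdot10^{-6}$. Independently of the past, let $f_k^s$ be
the exact value $f_k+d$ with probability $3/4$, and $f_k-d$ otherwise.

We always have $\|g_k-\nabla f(x_k)\|\le\delta_k$. So \eqref{fl} always holds on
the closed ball of radius $\delta_k$ around $x_k$, which contains the trial
point. All the hypotheses of \cite{mpr} thus hold with $\beta=3/4$ and any
$\alpha<1$, and so does \eqref{theirs} for $\alpha$ near $1$.

If $f_k^s$ is exact at a special iteration, the step is rejected. The next step
is then accepted and lowers $x^{(1)}$ by $\gamma/48$. If $f_k^s$ is wrong, the
step is accepted and raises $x^{(1)}$ by $d$. The next step is then rejected,
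because $\mu_{k+1}=48\gamma<\eta_2$. Either way $\lambda_{k+2}=48$. Hence, until
it falls below $1$, the sequence $x_{2j}^{(1)}$ is a random walk with mean
increment $d/4-\gamma/64>0$. With positive probability it never falls below $1$.
On that event $\lambda_{2j}=48$ for all $j$ and $\|\nabla f(x_k)\|=1$ for all
$k$, so \eqref{goal} fails.
\end{example}

A condition on the product $(1-\alpha)(1-\beta)$ does suffice for the one-level
method, and for the multilevel method when $\eta_2$ is larger.

\begin{corollary}
Let Assumptions \ref{a:step}--\ref{a:par} hold, and let \eqref{fl} hold on $I_k$
for $y=x_k$ and $y=x_k+s_k$. Suppose either that all steps are fine and
$\eta_2\ge3\kappa_f$, or that $\eta_2\ge2L_\phi+32\kappa_f/\kappa_H^2$. Then
Theorems \ref{thm1} and \ref{thm2} remain true with $(1-\alpha)(1-\beta)$ in
place of $1-\beta$ in \eqref{ab}.
\end{corollary}

\begin{proof}
On $I_k$, a successful iteration gives
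$f(x_k)-f(x_{k+1})\ge-g_k^Ts_k-2\kappa_f\delta_k^2$. For a fine step
$-g_k^Ts_k\ge\eta_2\delta_k^2$, and for any step
$-g_k^Ts_k\ge(\eta_2-L_\phi)\kappa_H^2\delta_k^2/8$ by \eqref{pred}. Under
either hypothesis the decrease is thus at least $c\eta_2\delta_k^2$, so
$Z_k\le0$ on $I_k$. We may then replace $J_k^c$ in \eqref{Z} by
$I_k^c\cap J_k^c$, whose conditional probability is at most
$(1-\alpha)(1-\beta)$. The rest of both proofs is unchanged.
\end{proof}

\section{Conclusions}\label{sec:concl}

The almost sure convergence of \namedue{} follows by summing two one-step
inequalities. The first bounds the step sizes by the decrease of the objective,
and the second bounds the gradients by the step sizes. By Markov's inequality,
Theorem~\ref{thm2} also shows that the expected number of iterations with
$\|\nabla f(x_k)\|>\epsilon$, over the entire run, is $O(\epsilon^{-2})$.

Apart from the update rule, the second inequality uses only two properties of
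the method. Steps have length $O(\delta_k)$, and an iteration succeeds with
probability at least $p>1/2$ when $\delta_k$ is small compared with the
gradient. It can therefore be reused for other methods with random models that
share these properties.

\end{document}
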